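# Nearly optimal collaborative filtering for mixtures of Markov trees with a near-linear number of users

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider users who each rate about $r$ of $n$ items, chosen uniformly at random and independently of their valuations. The valuations take $q$ values and follow an unknown mixture of $k$ Markov trees. The Chow–Liu method needs of order $n^2/r^2$ users before a typical pair of items has been rated together. We show that, for fixed $k$, $q$ and $\varepsilon$, $O(\min\{n,n^2/r^2\}\log^3 n)$ users suffice to compute in polynomial time a predictor whose quadratic risk, averaged over items, is within $\varepsilon$ of the Bayes risk. The exponent of the running time depends on $k$, $q$ and $\varepsilon$. No separation, rank, degree or positivity condition is needed, and the trees may have hidden vertices. For arbitrary valuations, the same method competes with every neighborhood predictor that reads a bounded expected number of ratings. We also show that low-degree polynomials fail with polynomially fewer users, already for one binary tree. With unlimited computation, the number of users needed is $n/r$ up to a logarithmic factor.**

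Keywords: Collaborative Filtering, Markov Trees, Mixture Models, Spectral Methods, Statistical–Computational Gaps

## I. Introduction

A recommender system sees a few ratings from each user and must predict the others. Tomozei, Massoulié and Marbach [1] proposed to model valuations by a mixture of Markov trees, to cluster the users spectrally, and to fit a Chow–Liu tree [2] to each cluster. Their theorem concerns clustering in a planted partition model and gives no guarantee on predictions. This leaves the question: *"How many users must be observed before one can efficiently predict nearly as well as if the model were known?"*

The difficulty is sparsity. If each user rates about $r$ of $n$ items, a given pair is rated together by about one user in $n^2/r^2$. With far fewer users, most of the empirical marginals on which Chow–Liu relies do not exist. We show that the relevant number of users is instead

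$$N_*=\min\{n,\ n^2/r^2\}.$$

Suppose that the rated items are chosen uniformly and independently of the valuations. Fix the number of trees, the number of rating values and a small accuracy $\varepsilon$. We prove the following for the quadratic risk averaged over items.

- With $O(N_*\log^3n)$ users, a polynomial-time algorithm comes within $\varepsilon$ of the Bayes risk, for every mixture of Markov trees and every $1\le r\le n$ (Theorem 2). For arbitrary valuations, it comes within $\varepsilon$ of the best neighborhood predictor that reads a bounded expected number of ratings.
- With $N_*n^{-\gamma}$ users, $\gamma>0$, no polynomial of degree $o(n^{\gamma/16})$ in the ratings comes within $\varepsilon$ of the Bayes risk for all binary Markov trees (Theorem 3).
- With unlimited computation, $O((n/r)\log n)$ users suffice and $n/r$ are necessary (Theorem 4).

Thus the gap between the statistical and low-degree thresholds is a factor of about $\min\{r,n/r\}$. The algorithm is an approximation scheme with a large exponent and is not meant for direct use. Proposition 2 gives evidence that, with hidden vertices, the exponent must grow with $1/\varepsilon$.

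Earlier guarantees for trees mostly assume that the same variables are observed in every sample. This is so for prediction with tree Ising models [3], [4], for latent tree Ising models [5], and for the mixture algorithm of [6], which also needs rank conditions. Work on very sparse ratings generally assumes low rank. Examples are the mixture models of [7], [8], iterative collaborative filtering [9], and one-sided matrix completion [10], [11]. A single Markov tree can have of order $r$ latent factors that all matter for prediction. We know of no earlier efficient method that approaches the Bayes risk for all Markov trees with $o(n^2/r^2)$ users.

Section II shows that prediction in a mixture of trees is essentially local. Section III estimates the pair marginals in a weak norm, without any model. Section IV uses this estimate to list candidate clusterings of the items and to learn the predictor. Section V contains the lower bounds.

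## II. Markov Trees

### A. Model

A user has valuations $X\in[q]^n$ with law $P$. Let $r\in[1,n]$ be known and put $p=r/n$. The user reveals each valuation a Poisson($p$) number of times, independently across items and of $X$. Repetitions are only a convenience: equivalently, each item is rated with probability $1-e^{-p}$. Note that $N_*\ge1/p$.

Let $\Omega=[n]\times[q]$, and define $\chi\in\{0,1\}^\Omega$ by $\chi_{(u,x)}=\mathbf 1\{X_u=x\}$. The user's *record* is the vector $y\in\mathbb N^\Omega$ counting the revealed pairs, and $y_U$ is its restriction to a set $U$ of items. Given $X$, the $y_\omega$ are independent Poisson($p\chi_\omega$) variables. Hence, writing $e_\omega$ for a basis vector,

$$\mathbb E[y_\omega\,\phi(y-e_\omega)\mid X]=p\chi_\omega\,\mathbb E[\phi(y)\mid X]\qquad\text{for all }\phi\ge0. \tag{1}$$

A *predictor* $f$, possibly randomized, assigns a probability vector $f_v(y)$ on $[q]$ to each item $v$ and each $y\in\mathbb N^\Omega$. Its risk is

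$$\mathcal L(f)=\frac1n\sum_v\mathbb E\,\ell(f_v(y),X_v),\qquad \ell(\pi,x)=\tfrac12\|\pi-e_x\|_2^2\in[0,1].$$

The Bayes risk $\mathcal L^*$ is attained by the conditional law $\pi_v(y)$ of $X_v$, and $\mathcal L(f)-\mathcal L^*$ is the average of $\frac12\mathbb E\|f_v-\pi_v\|_2^2$. An excess risk of $\varepsilon$ therefore gives an excess of at most $3\varepsilon$ conditionally on the item being unrated. It also gives decisions within $\sqrt{2q\varepsilon}$ of optimal for any other loss in $[0,1]$.

A predictor is *$M$-local* if each $f_v$ depends only on $y_{U_v}$, for a set $U_v$ with $p|U_v|\le M$. Such a neighborhood may contain $Mn/r$ items, but it holds at most $M$ ratings on average. Let $\mathcal L_M$ be the least risk of an $M$-local predictor.

A *Markov tree* is generated on a finite rooted tree by a law at the root and a transition matrix on each edge. All variables take values in $[q]$. The items are among the vertices, and the other vertices are hidden. Zero probabilities are allowed. By splitting vertices into hidden copies, we may assume that all degrees are at most three.

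The learner receives the records of $N$ independent users and is tested on a new user. Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $r$ and $P$, with the other parameters fixed.

### B. Locality

We use an entropy argument. It is related to the proof by Sharan et al. [12] that a short window predicts a hidden Markov chain, and identity (2) below is a form of the area theorem of coding theory [13]. Such arguments give a bound averaged over sampling rates. We need one at the given rate.

*Lemma 1:* Let $U$ be a set of vertices in a tree of maximum degree three, and let $m\ge1$ be an integer. One can delete at most $|U|/m$ edges so that each component has fewer than $2m$ vertices of $U$.

*Proof:* Root the tree at a leaf. While at least $2m$ vertices of $U$ remain, take a lowest vertex whose subtree contains at least $m$ of them. This subtree contains at most $2m-1$ of them. Cut it off. ∎

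Apply Lemma 1 to the set of all items, and call the resulting nonempty sets of items *blocks*. There are at most $n/m+1$ blocks. Put $\mu=pm$.

*Lemma 2:* Let $P$ be a Markov tree and $\mu\ge1$. Predicting each item by its conditional law given the ratings in its own block has risk at most $\mathcal L^*+(1+2\log q)\mu^{-1/4}$.

*Proof:* For a block $B$, let $Y_B$ consist of the variables at the endpoints of deleted edges that lie in its component. Then $\sum_BH(Y_B)\le2(n/m)\log q$. Given $Y_B$, the valuations in $B$ are independent of those outside $B$.

Give every rating an independent uniform time in $[0,1]$, and let $y^t$ be the record at time $t$. For $v\in B$, let $a_v(t)$ be the least expected loss for $X_v$ given $y_B^t$, and $b_v(t)$ the least given $(y^t_B,Y_B)$. Let $a(t)$ and $b(t)$ be their averages over all items. By conditional independence, $b(1)\le\mathcal L^*$.

Each item is revealed at rate $p$, independently of the valuations. Therefore

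$$\frac{d}{dt}I(Y_B;y_B^t)=p\sum_{v\in B}I(X_v;Y_B\mid y_B^t). \tag{2}$$

Pinsker's inequality gives $0\le a_v(t)-b_v(t)\le I(X_v;Y_B\mid y_B^t)$. Integrating (2) and summing over blocks,

$$\int_0^1(a(t)-b(t))\,dt\le\frac{2\log q}{\mu}.$$

Put $\lambda=p|B|<2\mu$. Given all the variables, $y_B^t$ consists of a Poisson($t\lambda$) number of ratings of uniform items of $B$. The Kullback–Leibler divergence of Poisson($t\lambda$) from Poisson($\lambda$) is $\lambda(t\log t-t+1)\le\lambda(1-t)^2$. Using at time $t$ the rule that is optimal at time 1, we get $b(t)\le b(1)+(1-t)\sqrt\mu$.

Since $a$ is nonincreasing, for $0<\gamma\le1$ we have

$$a(1)\le\frac1\gamma\int_{1-\gamma}^1a(t)\,dt\le\mathcal L^*+\gamma\sqrt\mu+\frac{2\log q}{\gamma\mu}.$$

Take $\gamma=\mu^{-3/4}$. ∎

In a mixture, a user's component may be impossible to identify. It is enough to find a component that predicts this user well.

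*Theorem 1:* For $0<\varepsilon<1/2$ there is an $M$, polynomial in $k$, $\log q$ and $1/\varepsilon$, such that $\mathcal L_M\le\mathcal L^*+\varepsilon$ for every mixture of $k$ Markov trees and all $n$ and $r$.

*Proof:* We prove the bound with $3\varepsilon$. Take the least $m$ for which the error term of Lemma 2 is at most $\varepsilon$. Since $p\le1$, $\mu$ is polynomially bounded. Let $f^i$ be the predictor of Lemma 2 for component $i$, and let $B_i(v)$ be the block of $v$ in that component. Put

$$\rho_i(X)=\frac1n\sum_v\mathbb E[\ell(f^i_v(y),X_v)\mid X].$$

Revealing the component can only lower the Bayes risk, so $\mathbb E\min_i\rho_i(X)\le\mathcal L^*+\varepsilon$.

We estimate $\rho_i(X)$ from a few blocks. Let $B=B_i(u)$ for a uniform item $u$, and form the leave-one-out score

$$\frac1{p|B|}\sum_{v\in B}\sum_xy_{(v,x)}\,\ell\big(f^i_v(y-e_{(v,x)}),x\big).$$

It depends only on $y_B$. By (1), its mean given $X$ is $\rho_i(X)$. Its second moment given $X$ is at most $1+\mathbb E[1/(p|B|)]\le1+(n/m+1)/r\le3$.

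For each $i$, draw $J=\lceil12k/\varepsilon^2\rceil$ such blocks independently and average their scores. Let $\hat\imath$ minimize the average, and predict with $f^{\hat\imath}$. For item $v$, this rule reads the set $S_0=\bigcup_iB_i(v)$ and the sampled blocks $S_1,\dots,S_{kJ}$.

Let $v$ be uniform. Suppose first that each $S_j$ has its own record, these records being independent given $X$. Then $\hat\imath$ is independent of $(v,y_{S_0})$ given $X$. The largest error of the $k$ averages has expectation at most $\sqrt{3k/J}\le\varepsilon/2$. So the risk is $\mathbb E\rho_{\hat\imath}(X)\le\mathcal L^*+2\varepsilon$.

Such independent records can be obtained from $y$ by resampling, for each $j\ge1$, the items of $S_j$ that lie in an earlier set. The earlier sets contain at most $2mk(J+1)$ items, and each of these lies in $S_j$ with probability at most $2m/n$. Resampling therefore changes something with probability at most

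$$2p\cdot kJ\cdot2mk(J+1)\cdot\frac{2m}n=\frac{8k^2J(J+1)\mu^2}{r}.$$

Put $M=8k^2J(J+1)\mu^2/\varepsilon$. If $r\le M$, the Bayes predictor is itself $M$-local. Otherwise our rule has risk at most $\mathcal L^*+3\varepsilon$ for some fixed choice of the sampled blocks. That rule is $M$-local, because $2\mu k(J+1)\le M$. ∎

## III. Spectral Estimation

In this section $P$ is arbitrary. The matrix $\Sigma=\mathbb E\chi\chi^\top$ contains all the pair marginals. The closest earlier results are those of Cao et al. [10] and Zhang et al. [11], who estimate such a matrix when it has low rank. Without that assumption, individual entries may be out of reach. We estimate instead the averages of each row over all sets of at least about $1/p$ entries.

Put $A=p\Sigma$ and $F(y)=(yy^\top-\operatorname{diag}y)/p$, so that $\mathbb EF(y)=A$.

---
**Algorithm 1** Estimation of the pair marginals

PAIR-MOMENTS($\delta$)

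1: Set $\tau=\delta^2/7$ and split the users into two groups.
2: If $r\ge\sqrt n$, set $\Pi=I$ and go to step 5.
3: Let $\hat A$ be the mean of $F(y)$ over the first group. Find $\tilde A\succeq0$ with diagonal entries at most $2p$ and $\pm(\hat A-\tilde A)\preceq\tau(I+\tilde A)$.
4: Let $\Pi$ be the projector onto the eigenvectors of $\tilde A$ with eigenvalue above $\tau$.
5: Split the second group into $\Theta(\log n)$ batches. Return the entrywise median $\Gamma$ of the batch means of $F(y)\Pi/p$.

---

*Proposition 1:* Fix $q$ and $\delta\in(0,1)$. With $O(\delta^{-6}N_*\log^3n)$ users, Algorithm 1 runs in polynomial time and, with high probability,

$$\|(\Gamma-\Sigma)t\|_\infty\le\delta\big(\|t\|_1+\|t\|_2/\sqrt p\big)\qquad\text{for all }t\in\mathbb R^\Omega. \tag{3}$$

*Proof:* If the entries of $F(y)\Pi/p$ have second moments at most $V$, then batches of size $O(V/\delta^2)$ put every entry of $\Gamma$ within $\delta$ of the corresponding entry of $\Sigma\Pi$, with high probability. For $\Pi=I$, the Poisson moments give $V=7/p^2$. This settles the case $r\ge\sqrt n$. Assume now that $r<\sqrt n$, so that $N_*=n$.

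*Concentration.* We use the following consequence of the matrix Bernstein inequality [14]. Take $N$ i.i.d. positive semidefinite $d\times d$ matrices of norm at most $\beta$ and mean at most $I$. For $s\le1$, their average deviates from its mean by more than $s$ in operator norm with probability at most $2d\exp(-Ns^2/(3\beta))$.

Let $z=(I+A)^{-1/2}y/\sqrt p$. Since $\mathbb Eyy^\top/p=A+\operatorname{diag}\mathbb E\chi$, both $zz^\top$ and $(\operatorname{diag}y)/p$ have mean at most $I$. Outside an event of probability $n^{-10}$, we have $\|y\|_\infty=O(\log n)$ and $\|y\|_1=O(r\log n)$. Both matrices then have norm $O(n\log^2n)$. Setting them to zero on the exceptional event changes their means by $O(n^{-3})$, by Cauchy–Schwarz, and with high probability changes no sample. So $O(\tau^{-2}n\log^3n)$ users give

$$\pm(\hat A-A)\preceq\tfrac\tau2(I+A).$$

The convex program in step 3 then has a feasible ball of inverse polynomial radius around $A+\frac1{10}\min\{p,\tau\}I$. It can thus be solved in polynomial time.

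Any solution satisfies $(1-\tau)A\preceq\hat A+\tau I\preceq(1+\tau)\tilde A+2\tau I$, whence $A\preceq3\tilde A+4\tau I$. Also $\tau\Pi\preceq\Pi\tilde A\Pi\preceq\tilde A$. It follows that, for all $\omega$,

$$(I-\Pi)A(I-\Pi)\preceq7\tau I,\qquad\Pi_{\omega\omega}\le2p/\tau,\qquad(\Pi A\Pi)_{\omega\omega}\le14p. \tag{4}$$

*Bias.* Since $\Sigma\succeq0$ and $\Sigma_{\omega\omega}\le1$, Cauchy–Schwarz and (4) give

$$|e_\omega^\top\Sigma(I-\Pi)t|^2\le t^\top(I-\Pi)\Sigma(I-\Pi)t\le\delta^2\|t\|_2^2/p.$$

*Variance.* Fix $\omega,\omega'$ and put $g(y)=(\Pi y)_{\omega'}/p$. The $(\omega,\omega')$ entry of $F(y)\Pi/p$ is $y_\omega g(y-e_\omega)/p$. Conditioning on $X$ and using (4),

$$\mathbb Eg(y)^2\le\frac{\Pi_{\omega'\omega'}+(\Pi A\Pi)_{\omega'\omega'}}p\le\frac2\tau+14.$$

Moreover $|g(y+e_\omega)-g(y)|=|\Pi_{\omega\omega'}|/p\le2/\tau$. Applying (1) twice,

$$\mathbb E[y_\omega^2g(y-e_\omega)^2]\le p\,\mathbb Eg(y)^2+p^2\,\mathbb Eg(y+e_\omega)^2=O(p/\tau^2).$$

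We may therefore take $V=O(1/(p\tau^2))$, and the second group needs $O(\delta^{-6}p^{-1}\log n)$ users. Adding the entrywise error and the bias gives (3). ∎

## IV. Item Clustering and Prediction

Theorem 1 does not say where the neighborhoods are, and there are far too many to try. We first replace a neighborhood by a bounded number of clusters. We then use $\Gamma$ to build a polynomial list of clusterings that can simulate every such choice. The first step uses the energy increment argument of Frieze and Kannan [15], and the second uses Maurey's sampling argument [16].

Fix $M\ge1$, put $Q=qM$, and let

$$\mathcal T=\{t\in[0,p]^\Omega:\ \|t\|_1\le Q\}.$$

A *sketch* is a tuple $w=(w_1,\dots,w_L)$ of nonnegative vectors whose sum lies in $\mathcal T$. It sends each rating $\omega$ independently to cluster $j$ with probability $w_j(\omega)/p$, and discards it with the remaining probability. Let $c^w\in\mathbb N^L$ be the vector of cluster counts. Given $X$, these counts are independent and Poisson, with means $\langle w_j,\chi\rangle$. A *decoder* maps count vectors to probability vectors on $[q]$.

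*Lemma 3:* Let $0<\varepsilon<1/2$.

(a) There are an integer $L$ and a finite set $\mathcal G$ of decoders, depending only on $M,q,\varepsilon$, with the following property. For every law $P$, item $v$, set $U$ with $p|U|\le M$ and rule $f$, some sketch $w$ and some $g\in\mathcal G$ satisfy

$$\mathbb E\,\ell(g(c^w),X_v)\le\mathbb E\,\ell(f(y_U),X_v)+O(\varepsilon).$$

(b) For mixtures of $k$ Markov trees, with $k$ and $q$ fixed, one can take $L$ and $\log|\mathcal G|$ polynomial in $M/\varepsilon$.

*Proof:* We may assume that $U$ is nonempty. In both parts we partition $U$ into classes and count the ratings with each class and each value. This is a sketch, with vectors $p\mathbf 1_{C\times\{x\}}$. Put $\lambda=p|U|$.

(a) Give each point of $U\times[q]$ mass $1/|U|$, and take norms and inner products with respect to this measure. For a partition, let $\bar\chi$ be obtained by averaging $\chi$ over each class, separately for each value. We claim that for every $\theta>0$, some partition into at most $2^{q^2/\theta^2}$ classes satisfies

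$$\|\mathbb E[\Psi(X)(\chi-\bar\chi)]\|_1\le\theta\qquad\text{for every }\Psi\text{ with values in }[0,1]. \tag{5}$$

Start with one class. If some $\Psi$ violates (5), let $\sigma\in\{\pm1\}^{U\times[q]}$ be the sign of the expectation. Split each class into at most $2^q$ parts according to $\sigma(u,\cdot)$, and let $\bar\chi'$ be the new average. Then

$$\theta<\mathbb E[\Psi\langle\bar\chi'-\bar\chi,\sigma\rangle]\le\big(q\,\mathbb E\|\bar\chi'-\bar\chi\|_2^2\big)^{1/2}.$$

By orthogonality, $\mathbb E\|\bar\chi\|_2^2$ has increased by more than $\theta^2/q$. It never exceeds 1, which proves the claim.

Now move every rating in $y_U$ to a uniform item of its class, keeping its value. The resulting record $\bar y$ can be simulated from the counts. Conditionally on there being $h$ ratings, listed in random order, the joint density of $X_v=x$ and of the original ratings is

$$\mathbb E\big[\mathbf 1\{X_v=x\}\chi_{\omega_1}\cdots\chi_{\omega_h}\big].$$

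For the moved ratings, each $\chi$ becomes $\bar\chi$. Changing one factor at a time and using (5), we see that the two densities are within $hq^h\theta$ in $L^1$. Averaged over $h\sim$ Poisson($\lambda$), this is at most $qMe^{qM}\theta$. Choose $\theta$ to make this quantity equal to $\varepsilon$.

So $f(\bar y)$ loses at most $\varepsilon$ more than $f(y_U)$. By convexity, so does its conditional mean given the counts. Let $\mathcal G$ consist of all decoders that take values in a fixed $\varepsilon$-net of the simplex and are constant when the total count exceeds $M/\varepsilon$. Passing to such a decoder costs $O(\varepsilon)$.

(b) Put $\eta=\varepsilon/M^2$. In the tree $T_i$ of component $i$, we choose a vertex set $S_i$. If $|U|<2/\eta$, start with $U\cup\{v\}$. Otherwise apply Lemma 1 with $m=\lfloor\eta|U|/2\rfloor$, and start with $v$ and the endpoints of the deleted edges. In both cases, add the branching vertices of the subtree spanned by the chosen vertices.

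Then $|S_i|=O(1/\eta)$, and the variables $X_{S_i}$ form a Markov tree with vertex set $S_i$. Each connected piece of $T_i-S_i$ contains at most $\eta|U|$ items of $U$ and has at most two neighbors in $S_i$. The pieces are independent given $X_{S_i}$.

The law of an item $u\in U$ given $X_{S_i}$ is thus a table indexed by the values at two or fewer vertices of $S_i$. Round its rows to a fixed $\eta$-net in total variation. Label $u$ by these vertices and the rounded table. Put two items in the same class if their labels agree for every $i$. The number of classes is polynomial in $1/\eta$.

Consider the following reduced model. Draw $i$ and $X_{S_i}$ from their true law. Draw a Poisson($\lambda$) number of uniform items of $U$, and draw their values independently from the rounded tables. Two of these items fall in the same piece with probability at most $\lambda^2\eta/2$, and rounding costs at most $\lambda\eta$. Hence the reduced and true laws of $(X_v,y_U)$ are within $2\varepsilon$ in total variation. In the reduced model the counts are sufficient for $X_v$, since items within a class are drawn uniformly.

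The reduced law of $X_v$ and the counts is specified by $k$ trees on $O(1/\eta)$ vertices, the position of $v$, the class labels, and polynomially many real numbers. These numbers are the mixing weights, the root and transition probabilities, and the class masses $p|C|$. Rounding them to precision inverse polynomial in $M/\varepsilon$ changes the law by at most $\varepsilon$.

Let $\mathcal G$ consist of the Bayes rules of all the rounded models. Then $\log|\mathcal G|$ is polynomial in $M/\varepsilon$, and the appropriate rule loses at most $6\varepsilon$ more than $f$. Each rule can be evaluated by summing over the $kq^{O(1/\eta)}$ values of $(i,X_{S_i})$. ∎

We can now give the learning algorithm. Set $\delta=\varepsilon^2/(28L^2Q^2)$ and $J=\lceil\delta^{-2}\rceil$. Let $\mathcal S$ be the set of vectors equal to $Q/J$ times a sum of at most $J$ basis vectors of $\mathbb R^\Omega$, with repetition allowed. Thus $|\mathcal S|\le(nq+1)^J$. For a matrix $G$, define the seminorm

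$$|z|_G=\max_{t\in\mathcal T}|z^\top Gt|.$$

---
**Algorithm 2** Learning a predictor

LEARN($L,\mathcal G,\varepsilon$)

1: Compute $\Gamma=$ PAIR-MOMENTS($\delta$) from half of the users.
2: For each $(s_1,\dots,s_L)\in\mathcal S^L$, look for a sketch $w'$ with $|w'_j-s_j|_\Gamma\le5\delta Q^2$ for all $j$. If there is one, add one such sketch to a list $\mathcal W$.
3: For each item $v$, take the remaining users who rated $v$. In each of their records, redraw the multiplicity of $(v,X_v)$ from Poisson($p$).
4: On these records, choose $(w',g)\in\mathcal W\times\mathcal G$ to minimize the mean of $\ell(g(c^{w'}),X_v)$. Set $\hat f_v=g(c^{w'})$.

---

Each problem in step 2 is a linear program with a polynomial-time separation oracle, because a linear function is maximized over $\mathcal T$ by sorting its coefficients. The following is our main result.

*Theorem 2:* Fix $q$ and $0<\varepsilon<1/2$.

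(a) For every fixed $M\ge1$ there is a constant $C$ with the following property. For every law $P$ on $[q]^n$ and every $r\in[1,n]$, from $CN_*\log^3n$ users one can compute in time $n^C$ a predictor $\hat f$ such that, with high probability, $\mathcal L(\hat f)\le\mathcal L_M+\varepsilon$. The predictor can be evaluated in time $n^C$.

(b) For every fixed $k$, the same holds for all mixtures of $k$ Markov trees, with the conclusion

$$\mathcal L(\hat f)\le\mathcal L^*+\varepsilon.$$

In this case $C$ is bounded by a polynomial in $1/\varepsilon$ that depends only on $k$ and $q$.

*Proof:* Assume (3). Every $t\in\mathcal T$ has $\|t\|_2^2/p\le Q$, so $\|(\Gamma-\Sigma)t\|_\infty\le2\delta Q$. Therefore

$$\big||z|_\Gamma-|z|_\Sigma\big|\le4\delta Q^2\qquad\text{whenever }\|z\|_1\le2Q. \tag{6}$$

We show that every sketch $w$ is simulated by one in $\mathcal W$. For each $j$, average $J$ independent vectors, each equal to $Qe_\omega$ with probability $w_j(\omega)/Q$ and to zero with the remaining probability. For every $\chi$, the inner product of this average with $\chi$ has mean $\langle w_j,\chi\rangle$ and variance at most $Q^2/J$. So some $s_j\in\mathcal S$ satisfies

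$$\mathbb E\langle w_j-s_j,\chi\rangle^2\le\delta^2Q^2.$$

Since $0\le\langle t,\chi\rangle\le Q$ on $\mathcal T$, this gives $|w_j-s_j|_\Sigma\le\delta Q^2$. By (6), $w$ is feasible in step 2 for the tuple $(s_1,\dots,s_L)$.

Let $w'$ be the sketch kept for that tuple, and put $z=w'_j-w_j$. Then $|z|_\Gamma\le10\delta Q^2$, so $|z|_\Sigma\le14\delta Q^2$. Both $w_j$ and $w'_j$ belong to $\mathcal T$. Hence

$$\mathbb E\langle z,\chi\rangle^2=z^\top\Sigma w'_j-z^\top\Sigma w_j\le28\delta Q^2=(\varepsilon/L)^2.$$

Two Poisson laws differ in total variation by at most the difference of their means. Thus $(X,c^w)$ and $(X,c^{w'})$ are within $\varepsilon$ in total variation.

Next, step 3 produces independent examples with exactly the law of $(y,X_v)$. A user rates $v$ with probability at least $p/2$. By the Chernoff and Hoeffding bounds,

$$O\big(p^{-1}\varepsilon^{-2}\log(n|\mathcal W||\mathcal G|)\big)$$

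users suffice to estimate the expected loss of every candidate at every item to within $\varepsilon$. This is within the stated budget, since $|\mathcal W|\le(nq+1)^{JL}$ and $1/p\le N_*$.

Applying Lemma 3(a) at each item to the best $M$-local predictor now gives $\mathcal L(\hat f)\le\mathcal L_M+O(\varepsilon)$. Rescaling $\varepsilon$ proves (a).

For (b), take $M$ from Theorem 1 and use Lemma 3(b). Then $L$, $J$, $1/\delta$ and $\log|\mathcal G|$ are all polynomial in $1/\varepsilon$. ∎

## V. Lower Bounds

### A. Low-degree polynomials

Trade-offs between data and computation were studied for block-constant rating matrices by Xu et al. [17]. We use the low-degree model of estimation and the cumulant bound of Schramm and Wein [18], derived here in the dual form used by Sohn and Wein [19]. Our instance is related to sparse principal component analysis [20]. A lower bound in this model is evidence of computational hardness, but does not cover all polynomial-time algorithms.

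Let the valuations be $\pm1$. Identify a prediction with its mean $f$, so that the loss is $(f-x)^2/4$, and allow $f$ to be any real number. A learner has *degree $D$* if each prediction is a polynomial of degree at most $D$ in the values revealed by the $N$ users and the new user. The coefficients may depend arbitrarily on who rated what.

*Theorem 3:* Let $D\ge1$ and

$$1\le N\le\frac{N_*}{256(D+1)^{16}}.$$

For every learner of degree $D$, there is a strictly positive binary Markov tree without hidden vertices on which its expected risk is at least $\mathcal L^*+2^{-10}$.

*Proof:* Put $\zeta=N/N_*=\max\{N/n,Np^2\}$. Then $p\le\sqrt\zeta\le2^{-12}$.

*The instance.* We draw the model at random. Call $K=\lfloor r\rfloor$ fixed items hubs, and give them independent uniform valuations. Each other item $u$ is independently *isolated* with probability $1/2$, in which case it has an independent uniform valuation. Otherwise it is attached to a uniform hub $c$ with a uniform sign $s_u$, and $X_u=s_uX_c$ with probability $3/4$. Joining the pieces of this forest by edges that carry no dependence gives a Markov tree.

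Let $v$ be attached. The new user has rated another item $u$ attached to the same hub with probability

$$1-\Big(1-\frac{1-e^{-p}}{2K}\Big)^{n-K-1}\ge\frac13.$$

The prediction $s_us_vX_u/4$ then has mean squared error $15/16$. Predicting zero in all other cases shows that

$$\mathbb E\mathcal L^*\le\frac14-\frac{1-p}{384}\le\frac14-2^{-9}.$$

Give the new user index 0, and write $X_{iu}$ for the valuation of item $u$ by user $i$. We will show that

$$\mathbb E(f_v-X_{0v})^2\ge1-p \tag{7}$$

for every non-hub $v$, conditionally on user 0 not having rated it. The expected risk is then at least $(1-3p)/4$, and the theorem follows. Inequality (7) is clear when $v$ is isolated, so condition on $v$ being attached to a hub $c$.

*Reduction to cumulants.* Condition further on who rated what and on the revealed ratings of $c$. Condition also on which items are attached to the other hubs, and on all valuations of those hubs and items. Each remaining non-hub item other than $v$ is then independently attached to $c$ with probability $1/(K+1)\le1/r$.

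Put $\sigma_u=s_u$ for attached items and $\sigma_u=0$ for isolated ones. Put $\xi_i=X_{ic}$. Under our conditioning these variables are independent and symmetric, except that $\xi_i$ is fixed if user $i$ rated $c$. Given $(\sigma,\xi)$, the remaining non-hub valuations $X_e$, for $e=(i,u)$, are independent with means $m_e=\sigma_u\xi_i/2$.

Let $e_0=(0,v)$. Let $\alpha$ and $\beta$ range over sets of at most $D$ of these remaining entries that are revealed, and write $X^\alpha=\prod_{e\in\alpha}X_e$. The prediction $f_v$ is a linear combination of the $X^\alpha$. Let $\kappa_\alpha$ be the joint cumulant of the $m_e$ for $e\in\alpha\cup\{e_0\}$, and put

$$Z_e=\frac{X_e-m_e}{1-m_e^2},\qquad g=\sum_\beta\kappa_\beta Z^\beta.$$

We have $\mathbb E[Z^\beta X^\alpha]=\mathbf 1\{\beta\subseteq\alpha\}\,\mathbb Em^{\alpha\setminus\beta}$. The moment–cumulant formula therefore gives

$$\mathbb E[gX^\alpha]=\mathbb E[m_{e_0}m^\alpha]=\mathbb E[X_{e_0}X^\alpha].$$

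It follows that

$$\mathbb E(f_v-X_{e_0})^2=1+\mathbb Ef_v^2-2\mathbb E[f_vg]\ge1-\mathbb Eg^2.$$

The $Z^\alpha$ are orthogonal, so $\mathbb Eg^2\le\sum_\alpha(4/3)^{|\alpha|}\kappa_\alpha^2$.

*Counting.* View $\alpha\cup\{e_0\}$ as a bipartite graph with $h\le D+1$ edges, $a$ users other than 0, and $b$ items other than $v$. By symmetry of the signs, $\kappa_\alpha=0$ unless every item has even degree and every user of odd degree rated $c$. In particular $a\ge1$, because $v$ has degree at least two.

Expand the cumulant in moments. The absolute values of the coefficients sum to at most $h^h$, and each product of moments is at most $2^{-h}r^{-b}$ in absolute value. Hence

$$(4/3)^{|\alpha|}\kappa_\alpha^2\le h^{2h}r^{-2b}.$$

Now average over who rated what. If $j$ users have odd degree, the required ratings are all present with probability at most $p^{h+j-1}$. Every item has degree at least two. So does every user, once the $j$ edges to $c$ are added. With $s=\max\{a,b\}$, we thus have

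$$h+j\ge h':=\max\{h,2s+2\}\ge4.$$

There are at most $N^an^bh^{2h}$ graphs with given $(a,b,h)$. Together they contribute at most

$$(D+1)^{4h}N^a(np^2)^{-b}p^{h'-1}.$$

We claim that $N^a(np^2)^{-b}p^{2s}\le\zeta^s$. If $a\ge b$, the left side equals $(N/n)^b(Np^2)^{a-b}$. If $a<b$, it equals $N^an^{-b}\le(N/n)^b$. This proves the claim. Using $p\le\sqrt\zeta$, the contribution is at most

$$p\,(D+1)^{4h}\zeta^{(h'-2)/2}\le p\,\big((D+1)^4\zeta^{1/4}\big)^h\le p\,4^{-h}.$$

For each $h$ there are at most $h^2$ pairs $(a,b)$, and $\sum_{h\ge1}h^24^{-h}<1$. So the average of $\mathbb Eg^2$ is at most $p$, which proves (7). ∎

### B. Unlimited computation

The obstacle in Theorem 3 is not a lack of information. The upper bound below uses the standard Bayesian mixture argument [21].

*Theorem 4:* Fix $k$, $q\ge2$ and $0<\varepsilon<1/2$. With unlimited computation, $O((n/r)\log n)$ users suffice for expected risk at most $\mathcal L^*+\varepsilon$ on every mixture of $k$ Markov trees. With at most $n/r$ users, every learner has expected risk at least $\mathcal L^*+1/30$ on some Markov tree.

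*Proof:* For the lower bound, let $P$ be a point mass at a uniformly random binary vector, so that $\mathcal L^*=0$. An item is rated by nobody, including the new user, with probability $e^{-(N+1)p}\ge e^{-2}$. Its expected loss is then at least $1/4$.

For the upper bound, remove hidden leaves and suppress hidden vertices of degree two. Each tree then has at most $2n$ vertices. Put $\eta=1/(4nN)$. A probability vector $\theta$ of length $d$ can be replaced by a probability vector $\theta'\ge(1-\eta)\theta$ whose entries are multiples of $1/\lceil d/\eta\rceil$.

Doing this for all parameters gives a finite family $\mathcal P$ with $\log|\mathcal P|=O(n\log(nN))$. For every mixture $P$, some $P'\in\mathcal P$ satisfies

$$P'^{\otimes N}\ge(1-\eta)^{(2n+1)N}P^{\otimes N}\ge P^{\otimes N}/4.$$

The average $\bar P$ of the laws $P'^{\otimes N}$ over $\mathcal P$ therefore satisfies $\mathrm{KL}(P^{\otimes N}\|\bar P)\le\log(4|\mathcal P|)$.

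Reveal the records $y_1,\dots,y_N$ one after another, each in time order as in Lemma 2. The chain rule gives

$$p\sum_{i=1}^N\sum_v\int_0^1\mathbb E\,\mathrm{KL}\Big(P(X_{iv}\mid y_i^t)\,\Big\|\,\bar P(X_{iv}\mid y_1,\dots,y_{i-1},y_i^t)\Big)dt\le\log(4|\mathcal P|).$$

Take $M$ from Theorem 1 and put $\gamma=\varepsilon/M$. Choose $i\in[N]$ and $t\in[1-\gamma,1]$ uniformly. Keep each rating of the new user with probability $t$, and predict by $\bar P$ as if this user were user $i$.

Thinning affects a given neighborhood of an $M$-local predictor with probability at most $\gamma M$. So the Bayes risk for the thinned record is at most $\mathcal L_M+\gamma M\le\mathcal L^*+2\varepsilon$. By Pinsker's inequality, our prediction adds at most $\log(4|\mathcal P|)/(Nr\gamma)$. This is at most $\varepsilon$ for some $N=O((n/r)\log n)$. Rescale $\varepsilon$. ∎

### C. The exponent of the running time

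In the *noisy $h$-parity problem*, one receives independent samples from $\{\pm1\}^d$. Either they are uniform, or the product of some $h$ unknown coordinates equals 1 with probability $3/4$ and the samples are otherwise uniform. The task is to decide which. The algorithms known to us take time $d^{\Omega(h)}$; see [22]. The standard encoding of parities in hidden chains [23] shows that an exponent $C=o(1/\varepsilon)$ in Theorem 2(b) would improve this to $d^{o(h)}$.

*Proposition 2:* Fix $h\ge3$ and put $\varepsilon=1/(800h)$. Suppose that an algorithm learns and predicts in time $n^C$, with expected risk at most $\mathcal L^*+\varepsilon$, for all $r$ and all Markov trees with $q=4$, hidden vertices allowed. Then noisy $h$-parity can be decided with probability $2/3$ in time $O(d^{C+2})$.

*Proof:* Append to each sample $\lceil d/h\rceil$ independent groups of $h$ coordinates, each with its own noisy parity. Permute the coordinates once at random. Copy each coordinate to $\lceil\log h\rceil$ items, and choose $p$ so that no copy is rated with probability $1/h$. The result is a Markov tree, since a group is generated by a hidden chain that holds the current sign and the running product.

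An item whose coordinate is in no group has Bayes risk $1/(4h)$. A coordinate in a group is the only unrated one in that group with probability at least $1/(eh)$. Its items therefore have Bayes risk at most $1/(4h)-1/(16eh)$.

If the input contains a parity, that parity forms one more group, exchangeable with the others. Groups contain at least half of the items. So the mean excess risk on this group is at most $2\varepsilon$ in expectation, and at most $8\varepsilon$ with probability $3/4$. In that case, some copy of an input coordinate has risk at most $1/(4h)-1/(100h)$. This is impossible for uniform input. We decide by estimating the risk of every item on $O(\log d)$ fresh records. ∎

We do not know whether the exponent can be made independent of $\varepsilon$ for trees without hidden vertices.
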